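# Necklace polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The necklace polytope is the convex hull of the 0/1 points of $\mathbb R^n$ that are lexicographically greatest among their rotations. We show that its extension complexity lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$, and that linear optimization over it is NP-hard but can be done in pseudo-polynomial time. A lower bound $2^{n^{\Omega(1)}}$ on the extension complexity persists for every order of the variables. It also holds when the rotations are replaced by a transitive group in which any $k$ points are fixed by at most $n^{1/5}$ elements, for constant $k$.

*Keywords:* Lexicographical polytopes, necklaces, symretopes, extension complexity.

---

Points of $\{0,1\}^n$ are also read as words, $[n]$ stands for $\{1,\dots,n\}$, and logarithms are in base 2. For distinct words of equal length, $x\prec y$ means that $x$ has a 0 at the first position where they differ, and $x\preccurlyeq y$ allows equality. Given a permutation $g$ of $[n]$, let $x^g=(x_{g(1)},\dots,x_{g(n)})$. The *symretope* [9] of a permutation group $G$ is
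$$P_G=\operatorname{conv}\{x\in\{0,1\}^n : x^g\preccurlyeq x \text{ for all } g\in G\}.$$
When $G$ consists of the $n$ rotations, the vertices of $P_G$ are the *necklaces*, and we call it the *necklace polytope* $N_n$.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in an extended formulation of $P$. It does not increase when passing to a face or to an affine image. We use two further facts. Balas [2] showed that
$$\operatorname{xc}(\operatorname{conv}(P_1\cup\dots\cup P_t))\le\sum_{i=1}^t(\operatorname{xc}(P_i)+1).\tag{1}$$
The correlation polytope $\mathrm{COR}_h=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^h\}$ has exponential extension complexity [6], and Kaibel and Weltge [13] proved that
$$\operatorname{xc}(\mathrm{COR}_h)\ge 1.5^h.\tag{2}$$

Lexicographical comparison with *fixed* points is well understood. Extending results on the 0/1 case that go back to Laurent and Sassano [17], Gupte [8] described the convex hull of a lexicographical interval of an integer box by $O(n)$ inequalities. Barbato, Grappe, Lacroix and Pira [3] derived this description from a flow model. They also observed that, up to translation, imposing a lexicographical upper bound is the same as imposing a superdecreasing knapsack constraint. We borrow both ideas. Flows give our upper bounds, and superdecreasing weights give our lower bounds through the following fact, which holds because $2^j-(2^{j-1}+\dots+1)=1$.

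**Observation 1.** *Let $f_1,\dots,f_t$ be integers, all at least $-1$ and not all zero. If the first nonzero one is positive, then $\sum_j2^{t-j}f_j\ge1$.*

Symmetry handling in integer programming requires comparing a point with its own images instead. For arbitrary groups, recognizing the vertices of $P_G$ is already coNP-hard [1], so research has concentrated on the basic groups. For the symmetric group acting on the columns of a matrix, Kaibel and Loos [11] gave a polynomial size extended formulation. For the cyclic group acting on the columns of matrices with at most one 1 per row, Kaibel and Pfetsch [12] gave a complete description. Hojny and Pfetsch [9] optimize in almost linear time under a single constraint $x^g\preccurlyeq x$.

The rotation group has resisted this approach, although necklaces can be recognized in linear time [5]. Van Doornmalen and Hojny [4] report that the structure of lexicographically maximal points for cyclic groups had been an open problem for at least ten years. For a class of cyclic groups, they efficiently compute all the variable fixings implied by given ones. To our knowledge, it was not known whether $N_n$ has a polynomial size extended formulation, or whether one can optimize over it in polynomial time.

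We answer both questions. We prove that
$$2^{\Omega(\sqrt n)}\le\operatorname{xc}(N_n)\le2^{O(\sqrt{n\log n})}.$$
Like the knapsack problem, maximizing $cx$ over $N_n$ is NP-hard, and yet takes time polynomial in $n$ and $\|c\|_1$ for integer $c$. These results concern the natural order of the variables. We also show that no other order yields a small formulation. Indeed, for fixed $k$ and large $n$, we have $\operatorname{xc}(P_G)\ge 2^{n^{1/(41k)}}$ for every transitive group $G$ in which any $k$ distinct points are fixed by at most $n^{1/5}$ elements.

Section 1 contains the upper bounds, both of which rest on cutting a word into altered copies of its own prefixes. Section 2 contains the lower bounds. There we find a correlation polytope among families of words lying below a common variable word, and we embed these families first in $N_n$ and then in more general symretopes.

## 1. Upper bounds

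A word is a *Lyndon word* if each of its nontrivial rotations is strictly smaller than it. We use two classical facts [18, Chapter 5], stated with the usual order of the letters reversed. First, the necklaces of length $n$ are the words $y^{n/d}$, where $d$ divides $n$ and $y$ is a Lyndon word of length $d$. Second, $x$ is a Lyndon word if and only if $u\prec x_1\cdots x_{|u|}$ for every proper nonempty suffix $u$ of $x$.

By the first fact and (1), it suffices in this section to treat Lyndon words of length $n\ge2$. Note that an objective $c$ on the words $y^{n/d}$ induces an objective on $y$ whose $\ell_1$-norm is at most $\|c\|_1$.

### 1.1. Blocks

Given a word $s$, an *$s$-block* is a word $s_1\cdots s_{l-1}0$ such that $s_l=1$. A word $v$ shorter than $s$ is *$s$-small* if $u\prec s_1\cdots s_{|u|}$ for every nonempty suffix $u$ of $v$. Equivalently, each such suffix begins with an $s$-block.

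Thus $x$ is a Lyndon word if and only if $x_2\cdots x_n$ is $x$-small. A concatenation of $s$-small words is $s$-small, provided it is shorter than $s$. Moreover, if $s\preccurlyeq s'$, then every $s$-small word is $s'$-small.

The next lemma is a form of the factorization behind Duval's algorithm [5].

**Lemma 2.** *A word $x$ is a Lyndon word if and only if $x_2\cdots x_n$ is a concatenation of $x$-blocks. In that case, each of these blocks is $x$-small.*

*Proof.* If $x$ is a Lyndon word, every nonempty suffix of $x_2\cdots x_n$ begins with an $x$-block, so blocks can be removed from the left until nothing remains.

Conversely, consider such a concatenation. We show by induction on $i=2,\dots,n$ that the word running from position $i$ to the end of its block is strictly smaller than the prefix of $x$ of the same length. Suppose that position $i$ carries the $j$-th letter of a block of length $l$. The word in question is then $x_j\cdots x_{l-1}0$, which is strictly smaller than $x_j\cdots x_l$. This suffices if $j=1$. Otherwise $2\le j<i$, and the induction hypothesis at position $j$ gives $x_j\cdots x_l\preccurlyeq x_1\cdots x_{l-j+1}$.

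Hence all the blocks are $x$-small, and so is their concatenation. □

### 1.2. A union of flow models

**Theorem 3.** *We have $\operatorname{xc}(N_n)\le2^{O(\sqrt{n\log n})}$. A rational linear objective can be maximized over $N_n$ in time $2^{O(\sqrt{n\log n})}$ times a polynomial in its encoding length.*

*Proof.* Let $b=\lceil\sqrt{n\log n}\rceil$. A *signature* consists of a word $w$ of length $b$ and a family of disjoint intervals of $\{2,\dots,n\}$, each of length more than $b$. Its *gaps* are the maximal intervals of $\{2,\dots,n\}$ that avoid this family. There are at most $2^b(n+1)^{2n/b}$ signatures.

Fix a signature, and build words $x$ as follows. Write any concatenation of $w$-blocks in each gap, and set $x_1=w_1$. Then fill the intervals of the family from left to right, writing $x_1\cdots x_{l-1}0$ in an interval of length $l$. This is well defined, since each copied letter comes from an earlier position. Let $X$ be the set of the resulting words that satisfy
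$$x_1\cdots x_b=w,\qquad x_l=1\ \text{ for each length $l$ of an interval of the family.}\tag{3}$$

By (3), both the $w$-blocks and the contents of the intervals are $x$-blocks. Hence $X$ consists of Lyndon words, by Lemma 2. Conversely, every Lyndon word belongs to the set $X$ of some signature: take its first $b$ letters and the intervals occupied by its blocks of length more than $b$.

To model a gap $\{\alpha+1,\dots,\beta\}$, take the digraph on the nodes $\alpha,\dots,\beta$ with an arc $(i,i+l)$, labelled $w_1\cdots w_{l-1}0$, whenever $l\le b$ and $w_l=1$. The possible contents of the gap are the labels of the paths from $\alpha$ to $\beta$, and each letter is a linear function of the incidence vector of the path. These digraphs are acyclic and have at most $nb$ arcs in total. Therefore the product of their path polytopes is described by flow equations and at most $nb$ nonnegativity constraints.

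Every letter of $x$ is a constant or a copy of a letter of a gap, by a rule that depends only on the signature. Each equation in (3) is thus always true, always false, or fixes a letter of a gap. Fixing a letter amounts to deleting the arcs that contradict it. Consequently, if $X$ is nonempty, $\operatorname{conv}(X)$ is an affine image of a product of path polytopes, and its extension complexity is at most $nb$.

The first statement now follows from (1). For the second, enumerate the signatures and solve a longest path problem in each gap. □

### 1.3. A pseudo-polynomial algorithm

Suppose that the suffixes of a word are compared with a fixed word $s$. The best attainable value is then monotone in $s$, so it changes rarely when the objective has small coefficients. We show that the words at which it changes point to an optimal prefix.

**Theorem 4.** *For $c\in\mathbb Z^n$, a necklace maximizing $cx$ can be found in time polynomial in $n$ and $\|c\|_1$.*

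*Proof.* For $k\in[n]$ and $s\in\{0,1\}^n$, define
$$\Phi_k(s)=\max\Big\{\sum_{i>k}c_iv_i:\ v_{k+1}\cdots v_n\text{ is $s$-small}\Big\},$$
with $\Phi_k(s)=-\infty$ if there is no such word. The empty word gives $\Phi_n(s)=0$.

**Claim 5.** *The value $\Phi_k(s)$, and a word attaining it if it is finite, can be computed in polynomial time.*

*Proof.* We use the automaton of Knuth, Morris and Pratt [14], as is done in [15, 16] for counting necklaces. While reading a word $v$, record the set $\Lambda$ of the lengths $l\ge0$ such that the last $l$ letters read are $s_1\cdots s_l$. Forbid the next letter if it exceeds $s_{l+1}$ for some $l\in\Lambda$. Then $v$ is $s$-small if and only if no forbidden letter is read and the final set is $\{0\}$.

The set $\Lambda$ is determined by its largest element, so there are at most $n$ states. Computing $\Phi_k(s)$ is therefore a longest path problem in an acyclic digraph with $O(n^2)$ nodes. ■

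Each $\Phi_k$ is nondecreasing for $\preccurlyeq$ and takes at most $\|c\|_1+2$ values. Call $s$ a *jump* if some $\Phi_k$ is larger at $s$ than at the lexicographical predecessor of $s$. There are at most $n(\|c\|_1+1)$ jumps, and binary search finds all of them within the required time. Let $T$ be the set of the nonempty prefixes of jumps.

A *candidate* is either the one-letter word $1$, or a word of length at most $n$ obtained as follows: choose $q\in T$, take a prefix of $qqq\cdots$ of length at least $|q|$, and append a 0. There are at most $n|T|+1$ candidates.

For each candidate $p$, of length $k$ say, the algorithm computes a word $v$ attaining $\Phi_k(p0^{n-k})$, if there is one. It returns the best Lyndon word among the words $pv$ obtained.

To see that this is correct, let $x$ be an optimal Lyndon word. Since $n\ge2$, it begins with 1, and Lemma 2 gives $x=1B_1\cdots B_t$ with $x$-blocks $B_1,\dots,B_t$. Let $j\ge0$ be the least index such that $1B_1\cdots B_j\notin T$, or $j=t$ if there is none. Set $p=1B_1\cdots B_j$ and $k=|p|$.

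The word $p$ is a candidate. This is clear if $j=0$. Otherwise $q=1B_1\cdots B_{j-1}$ belongs to $T$, and $B_j$ repeats the beginning of $x$ up to its final 0, so $p$ has the required form. If $k=n$, the algorithm examines $x$ itself.

Assume that $k<n$, so that $p\notin T$, and let $s=p0^{n-k}$. All the words between $s$ and $x$ begin with $p$, hence none of them is a jump. As $x_{k+1}\cdots x_n$ is $x$-small, we obtain
$$\Phi_k(s)=\Phi_k(x)\ge\sum_{i>k}c_ix_i.$$
The algorithm therefore builds a word $x'=pv$ with $cx'\ge cx$.

It remains to check that $x'$ is a Lyndon word. Since $s\preccurlyeq x'$, the word $v$ is $x'$-small. By Lemma 2, the word $B_1\cdots B_j$ is $x$-small. It has length $k-1$, and $x$ and $x'$ share their first $k$ letters, so it is $x'$-small too. Hence $x'_2\cdots x'_n$ is $x'$-small. □

In particular, a necklace nearest to a given word in Hamming distance can be found in polynomial time. For a general nonzero objective, multiply $c$ by $n/(\varepsilon\|c\|_\infty)$ and round its entries down. The rounding lowers each objective value by an amount in $[0,n]$, which gives the following.

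**Corollary 6.** *For rational $c$ and $\varepsilon>0$, a necklace whose value is within $\varepsilon\|c\|_\infty$ of the optimum can be found in time polynomial in $1/\varepsilon$ and the input length.*

## 2. Lower bounds

### 2.1. Words below a common word

Let $D_h$ be the set of the 0/1 matrices with $2h$ columns and $2h+1$ rows $y^0,\dots,y^{2h}$ such that $y^i\preccurlyeq y^0$ for all $i$.

**Lemma 7.** *There is an affine function $f$, nonnegative on $D_h$, whose zeros in $D_h$ are $2^h$ matrices $M(\xi)$, $\xi\in\{0,1\}^h$. Its coefficients are integers of absolute value $2^{O(h)}$, computable in time polynomial in $h$. The entries of $M(\xi)$ satisfy*
$$y^0_{2i}=\xi_i\quad\text{for all } i,\qquad y^{2i-1}_{2j-1}=1-\xi_i\xi_j\quad\text{for all } i<j.\tag{4}$$
*In particular, $\operatorname{xc}(\operatorname{conv}(D_h))\ge1.5^h$.*

*Proof.* Fix $i\in[h]$, and write $y=y^0$, $p=y^{2i-1}$ and $q=y^{2i}$. Consider the following affine functions, in this order:
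$$
\begin{aligned}
&p_{2i-1},\quad 1-p_{2i},\quad q_{2i}, && &&(5)\\
&y_j-p_j&&\text{for } j=1,\dots,2i-2,&&(6)\\
&y_j-q_j&&\text{for } j=1,\dots,2i-1,&&(7)\\
&y_{2i-1}+y_{2i}-1,&& &&(8)\\
&1+y_j-p_j-q_j&&\text{for } j=2i+1,\dots,2h.&&(9)
\end{aligned}
$$
On $D_h$ their values are integers, all at least $-1$. Let us check that each of them is nonnegative whenever the previous ones vanish.

This is clear for (5), and it follows from $p,q\preccurlyeq y$ for (6) and (7). If (5)–(7) vanish, then $p$ begins with $y_1\cdots y_{2i-2}01$. Hence $y_{2i-1}y_{2i}\ne00$, and (8) is nonnegative.

Suppose that (8) vanishes as well. If $y_{2i-1}y_{2i}=01$, then $p$ agrees with $y$ on the first $2i$ positions. If $y_{2i-1}y_{2i}=10$, then $q$ does. Call the agreeing row $t$ and the other one $u$, so that (9) reads $(y_j-t_j)+(1-u_j)$. As long as $t$ agrees with $y$ before position $j$, both terms are nonnegative, and their sum vanishes only if $t_j=y_j$ and $u_j=1$. Induction on $j$ completes the check.

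By Observation 1, a combination $f_i$ of (5)–(9) with weights $2^{O(h)}$ is nonnegative on $D_h$, and vanishes exactly where all of (5)–(9) do. Let $f=f_1+\dots+f_h$.

At a zero of $f$, set $\xi_i=y_{2i}$. Then $y_{2i-1}=1-\xi_i$, and the discussion above determines the remaining rows:
$$
(p,q)=\begin{cases}
(\,y,\ \ y_1\cdots y_{2i-2}\,00\,1\cdots1\,)&\text{if }\xi_i=1,\\
(\,y_1\cdots y_{2i-2}\,01\,1\cdots1,\ \ y\,)&\text{if }\xi_i=0.
\end{cases}
$$
Conversely, for every $\xi$ these formulas define a matrix $M(\xi)\in D_h$ at which $f$ vanishes, and they give (4). Thus $\mathrm{COR}_h$ is an affine image of a face of $\operatorname{conv}(D_h)$, and (2) applies. □

### 2.2. Necklace polytopes

For the rest of the paper, let $e_0=1$ and $e_i=0$ for $i\ge1$. Appending these letters to the rows breaks ties: for $i\ge1$, we have $y^ie_i\prec y^0e_0$ if $y^i\preccurlyeq y^0$, and $y^0e_0\prec y^ie_i$ otherwise.

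**Theorem 8.** *We have $\operatorname{xc}(N_n)\ge1.5^{\sqrt{n/8}-2}$. Maximizing $cx$ over $N_n$ is NP-hard, even for integer $c$ with $\|c\|_\infty\le2^{O(\sqrt n)}$.*

*Proof.* Let $h\ge1$ and $n\ge(2h+1)(4h+5)$. Given a 0/1 matrix $M$ with $2h$ columns and rows $y^0,\dots,y^{2h}$, concatenate the segments
$$1^{2h+2}\,0\,y^i\,e_i\,0\qquad\text{for } i=0,\dots,2h,$$
and pad the result with zeros to get a word $x(M)$ of length $n$.

Each word $y^ie_i$ has length $2h+1$ and stands between two zeros. Hence the only rotations of $x(M)$ that begin with $1^{2h+2}$ are those that start at a segment, and all the others are smaller than $x(M)$. For $i\ge1$, the rotation that starts at segment $i$ is smaller than $x(M)$ if $y^i\preccurlyeq y^0$, and greater otherwise. Thus $x(M)$ is a necklace if and only if $M\in D_h$.

Fixing the coordinates that do not depend on $M$ therefore gives a face of $N_n$ isomorphic to $\operatorname{conv}(D_h)$. For $n\ge32$, the first statement follows from Lemma 7 with $h=\lfloor\sqrt{n/8}\rfloor-1$. It is trivial for smaller $n$.

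For the second statement, recall that the stability number of a graph $([h],E)$ is the maximum of $\sum_i\xi_i-\sum_{ij\in E}\xi_i\xi_j$ over $\{0,1\}^h$. By (4), this expression equals $a(M(\xi))$ for an affine function $a$ with integer coefficients, such that $|a|\le h^2$ on all 0/1 matrices. By Lemma 7, the stability number is then the maximum of $a-(2h^2+1)f$ over $D_h$.

Take $n=(2h+1)(4h+5)$ and view this function as an objective on $\{0,1\}^n$, where its absolute value is $2^{O(h)}$. Subtract a sufficiently large penalty $2^{O(h)}$ for each coordinate that differs from its value fixed above. The resulting affine function has the stability number as its maximum over $N_n$. □

Under the exponential time hypothesis, the stability number cannot be computed in time $2^{o(h)}$ [10]. Under that hypothesis, the exponent in the running time of Theorem 3 therefore cannot be lowered to $o(\sqrt n)$.

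### 2.3. Other orders and other groups

Reordering the variables amounts to replacing $G$ by a conjugate. The hypothesis of the next theorem is invariant under conjugation, so its conclusion holds for every order. Some hypothesis beyond transitivity is needed, since the symretope of the full symmetric group is a simplex.

**Theorem 9.** *Let $k\ge1$, and let $n$ be sufficiently large in terms of $k$. Let $G$ be a transitive group of permutations of $[n]$ in which the pointwise stabilizer of any $k$ distinct points has order at most $n^{1/5}$. Then $\operatorname{xc}(P_G)\ge2^{n^{1/(41k)}}$.*

*Proof.* We imitate the segments of Theorem 8. An initial set $A$ of positions will replace the run of ones, and a set $J$ will carry a row of the matrix. Set
$$h=\Big\lfloor\frac{n^{1/(40k)}}{\log^2n}\Big\rfloor,\qquad r=2h+1,\qquad\lambda=\lfloor\log n\rfloor+2,\qquad\beta=r(k+\lambda),$$
$$\sigma=\lfloor n^{1/5}\beta^{2k}\rfloor,\qquad m=2\sigma^2.$$
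For large $n$, we have $r\ge\max\{k,3\}$ and $\beta\le n^{1/(40k)}/2$. Hence $\beta^2\le\sigma\le n^{1/4}/4$ and $m\le n$.

At most $n^{1/5}$ elements of $G$ send $k$ given distinct points to given images. Therefore
$$|\{g\in G:|g(S)\cap T|\ge k\}|\le\sigma\qquad\text{whenever }|S|,|T|\le\beta.\tag{10}$$
Let $A=[rk]$ and $H=\{g\in G:g(A)=A\}$. By (10), we have $|H|\le\sigma$.

**Claim 10.** *There is a set $Z\subseteq[m]\setminus A$ of $r\lambda$ points, each the least point of its $H$-orbit, such that every $g\in G$ with $g(A)\subseteq A\cup Z$ belongs to $H$.*

*Proof.* At least $(m-|A|)/\sigma\ge2\sigma-1$ orbits of $H$ meet $[m]\setminus A$, and their least points lie in $[m]\setminus A$. We start from $Z=\emptyset$ and add such points one at a time, preserving the last property of the claim.

Adding $z$ destroys this property only if $g(A)\setminus(A\cup Z)=\{z\}$ for some $g\in G$. Such a $g$ determines $z$, and it satisfies $|g(A)\cap(A\cup Z)|=|A|-1\ge k$. By (10), this rules out at most $\sigma$ points. As long as $|Z|<r\lambda$, we have $\sigma+|Z|<2\sigma-1$, so some point remains available. ■

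Split $Z$ into sets $Z_1,\dots,Z_\lambda$ of size $r$, and let $H_a$ be the subgroup of $H$ that fixes $Z_1\cup\dots\cup Z_a$ pointwise. Since $r\ge k$, we have $|H_1|\le n^{1/5}$. Each strict inclusion in the chain $H_1\supseteq\dots\supseteq H_\lambda$ at least halves the order, so $H_a=H_{a+1}$ for some $a$. For this $a$, define
$$R=Z_1\cup\dots\cup Z_a,\qquad J=Z_{a+1},\qquad B=A\cup R\cup J.$$
The elements of $H_a$ fix $R\cup J$ pointwise.

Next we choose copies of $B$ that do not interfere with one another. Let $\Sigma=\{g\in G:|g(A)\cap B|\ge k\}$, which contains $H$, and let $C=\bigcup_{g\in\Sigma}g([m])$. Then $B\subseteq C$, and $|C|\le2\sigma^3$ by (10). There are $g_0,\dots,g_{2h}\in G$, with $g_0$ the identity, such that
$$g_i(C)\cap g_j(B)=\emptyset\qquad\text{for } i\ne j.\tag{11}$$
Indeed, choose them in turn. By transitivity, a uniformly random element of $G$ violates (11) with one of those already chosen with probability at most $2r|C||B|/n\le4\sigma^4/n<1$.

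Let $M$ be a 0/1 matrix with $2h$ columns and rows $y^0,\dots,y^{2h}$. Let $u^i\in\{0,1\}^n$ have ones on $A\cup R$, the word $y^ie_i$ on the positions of $J$ taken in increasing order, and zeros elsewhere. The sets $g_i(B)$ are disjoint by (11). We may thus define $x=x(M)$ by $x_{g_i(b)}=u^i_b$ for $b\in B$ and $i=0,\dots,2h$, with zeros elsewhere.

**Claim 11.** *If $x^g$ begins with $|A|$ ones, then $g=g_i\eta$ for some $i$ and some $\eta\in H$. Moreover, for all $i$ and all $\eta\in H$, the prefix of length $m$ of $x^{g_i\eta}$ equals that of $u^i$ if $\eta$ fixes every $z\in Z$ with $u^i_z=1$, and is strictly smaller otherwise.*

*Proof.* If $x^g$ begins with $|A|$ ones, then the $rk$ points of $g(A)$ lie in the $r$ sets $g_i(B)$. One of these sets contains at least $k$ of the points, and for that $i$ the element $\eta=g_i^{-1}g$ belongs to $\Sigma$. Hence $g(A)\subseteq g_i(C)$, and (11) gives $g(A)\subseteq g_i(B)$. Thus $\eta(A)\subseteq B$, and $\eta\in H$ by Claim 10.

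Now take any $i$ and any $\eta\in H$, and write $u=u^i$. Since $\eta([m])\subseteq C$, it follows from (11) that $x^{g_i\eta}$ agrees with $u^\eta$ on $[m]$. If $\eta$ fixes every $z\in Z$ with $u_z=1$, then $u^\eta=u$.

Otherwise, let $z$ be the least such point moved by $\eta$. The point $\eta(z)$ lies outside $A$ and is not the least of its orbit, so $u_{\eta(z)}=0<u_z$. It remains to check that $u_{\eta(j)}=u_j$ for $j<z$. This holds for $j\in A$, so let $j\notin A$. If $u_j=1$, then $\eta$ fixes $j$ by the choice of $z$. If $u_{\eta(j)}=1$, then $\eta(j)$ belongs to $Z$, hence $\eta(j)\le j<z$. By the choice of $z$, the point $\eta(j)$ is fixed by $\eta$, and so $\eta(j)=j$. In the remaining case both letters are 0. ■

We now show that
$$M\in D_h\iff x(M)^\eta\in P_G\ \text{ for some }\eta\in H_a.\tag{12}$$
Suppose that $x^\eta\in P_G$ with $\eta\in H_a$. Then $x^{g_i}\preccurlyeq x^\eta$ for all $i$. By Claim 11, these two words agree on $[m]$ with $u^i$ and $u^0$ respectively. Hence $y^i\preccurlyeq y^0$ for all $i$.

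Conversely, suppose that $M\in D_h$, and let $x^g$ be the greatest point of the orbit of $x$. As $x\preccurlyeq x^g$, the prefix of length $m$ of $x^g$ is at least that of $u^0$. In particular $x^g$ begins with $|A|$ ones, so $g=g_i\eta$ with $\eta\in H$. For $i\ge1$, the prefix of length $m$ of $u^i$ is strictly smaller than that of $u^0$. By Claim 11, we must have $i=0$, and $\eta$ must fix $R$ pointwise. Thus $g\in H_a$, which proves (12).

For each $\eta\in H_a$, the points of $P_G$ of the form $x(M)^\eta$ are the vertices of a face, obtained by fixing the coordinates that do not depend on $M$. By (12), $\operatorname{conv}(D_h)$ is the convex hull of affine images of these $|H_a|$ faces. Lemma 7 and (1) give
$$1.5^h\le n^{1/5}(\operatorname{xc}(P_G)+1),$$
and the theorem follows for large $n$. □

With $k=2$ and $k=3$, Theorem 9 covers the affine group of a finite line and the group $\mathrm{PGL}_2(q)$ acting on the projective line. With $k=1$, it covers every transitive group of order at most $n^{6/5}$. This includes the dihedral groups and the transitive abelian groups, which have order $2n$ and $n$ respectively. We do not know whether it extends to all transitive groups of polynomial order, nor whether the factor $\sqrt{\log n}$ in Theorem 3 is necessary.

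Finally, for an arbitrary group, setting the coordinates outside one orbit to zero gives a face of $P_G$, and this face is the symretope of the group induced on that orbit. The case $k=1$ therefore applies to all abelian groups, and in particular to the group generated by any permutation with a long cycle.

**Corollary 12.** *Let $G$ be an abelian permutation group with an orbit of size $d$, where $d$ is larger than an absolute constant. Then $\operatorname{xc}(P_G)\ge2^{d^{1/41}}$ for every order of the variables.*
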